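# River Programs and Zermelo's Navigation Problem in Strong Planar Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *river program* minimizes a sum of possibly nonconvex costs of positions $y_i$ and convex costs of moves $y_i-y_{i-1}$, all continuous and piecewise quadratic. We show that a rational river program with $n$ stages and input length $L$ can be solved globally and exactly in time $L^{O(\log n)}$. Under the exponential time hypothesis (ETH), no method needs only time $L^{o(\log L)}$, even when every cost is a single quadratic. Under ETH, these quadratic programs are therefore neither polynomially solvable nor NP-hard. Without any hypothesis, the largest number of pieces of their optimal value function is $n^{\Theta(\log n)}$.

The lower bound carries over to Zermelo's problem with time-dependent steering. Under ETH, the minimal time cannot be computed, to an accuracy given in binary, in time $L^{o(\log L)}$. This holds in the plane, for stationary, continuous, piecewise affine currents whose speed is between one and two times that of the boat.

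**Mathematics Subject Classifications (2020).** 90C26, 90C20, 90C31, 68Q17.

**Key words:** Global optimum, parametric optimization, optimal value function, quasi-polynomial time, Zermelo's navigation problem.

## 1. Introduction

Consider the program

$$(R)\qquad \operatorname{Min}\ \sum_{i=1}^n\big[q_i(y_i)+c_i(y_i-y_{i-1})\big],\qquad y_0=0 .$$

Each $q_i$ and $c_i$ is continuous and piecewise quadratic on a closed interval, to which its argument is constrained. The functions $c_i$ are convex and have bounded domains. No convexity is asked of the $q_i$. We call $(R)$ a *river program* with $n$ *stages*. It is *simple* if every function has one piece and every $q_i$ is defined on the whole line. A simple river program is a box-constrained quadratic program in the moves $\Delta_i=y_i-y_{i-1}$. The data are rational, their binary length is $L$, and we assume feasibility.

The name comes from navigation. A boat in a stream faster than itself passes successive cross-sections at lateral positions $y_i$. It can move sideways only by a bounded amount and at a convex cost, while the local delays $q_i$ have no particular shape. Programs of the same form describe power dispatch with ramping limits and signal restoration with nonconvex data terms.

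Zlobec [21] established global optimality for Zermelo's problems [20] with a constant steering angle, in a uniform stream twice as fast as the boat. Freezing the angle makes such a problem convex. He observed that the feasible set can fall into separate islands, and he named time-dependent steering as a direction for further work. We ask what global optimality costs once both the steering and the stream may vary.

Freeze the last position $\theta=y_n$, and let $v(\theta)$ be the optimal value of the remaining, generally nonconvex, program. Our results are the following.

1. If every function in $(R)$ has at most $d$ pieces, then $v$ has at most $(12nd)^{1+\lceil\log_2 n\rceil}$ pieces (Section 3). Hence $(R)$ can be solved exactly in time $L^{O(\log n)}$ (Section 4).
2. There are simple river programs for which the set $\{\theta:v(\theta)\le0\}$ consists of $n^{\Omega(\log n)}$ islands (Section 5).
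3. Under ETH, simple river programs cannot be solved in time $L^{o(\log L)}$ (Section 6).
4. Under ETH, the same lower bound holds for computing Zermelo's minimal time, to an accuracy given in binary, in stationary piecewise affine planar currents that are faster than the boat (Section 7).

Here ETH is the hypothesis that 3-SAT with $m$ variables cannot be decided in time $2^{o(m)}$ (see [10]).

To our knowledge these results are new. Nonconvex quadratic programming is NP-hard already with one negative eigenvalue [15]. Programs with convex costs of differences can be solved on a grid in time polynomial in the number of grid points [9], which is exponential in the number of digits wanted. Exact dynamic programming with piecewise linear or quadratic functions is studied in [11, 12]. We know of no earlier subexponential bound for it that covers $(R)$.

For piecewise constant currents, Reif and Sun [17] proved PSPACE-hardness in three dimensions and gave a decision procedure in the plane. For piecewise constant isotropic speeds in the plane there is a method polynomial in the number of digits [13]. Recent methods for smooth data are based on graphs or grids [2, 4, 5]. We know of no earlier hardness result for computing the minimal time in a stationary planar current.

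Several of our tools have a history. The ordering of optimal paths goes back to [3, 18]. Bounds of the form $n^{\Theta(\log n)}$ are known for parametric shortest paths in graphs, where Gusfield [8] halves the path and Carstensen [6] gives a recursive example. Our proofs share these two outlines, but the mechanism differs, because optimal paths of $(R)$ move monotonically with $\theta$ and only their slopes can oscillate. Adding a potential, moving briefly and subtracting the potential is a device from control theory [1, 7]. Encoding a combinatorial problem in the frequencies of a function of one variable is an idea of Plaisted [16].

## 2. The Optimal Value Function

A *piece* of $v$ is a maximal nondegenerate interval on which $v$ is a polynomial of degree at most two. Paths are compared lexicographically in the order $y_n,y_{n-1},\dots,y_1$. The next lemma uses a standard argument (compare [19]).

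**LEMMA 2.1.** *The function $v$ is continuous on a compact interval and has finitely many pieces. Their polynomials have rational coefficients of length $L^{O(1)}$. The lexicographically smallest optimal solution of $(R)$ is rational and has length $L^{O(1)}$.*

*Proof.* The feasible set is a polytope. Its slices $y_n=\theta$ vary continuously, so $v$ is continuous. Choosing one piece of each $q_i$ and $c_i$ divides the feasible set into finitely many polytopes, on each of which the objective is quadratic.

Fix $\theta$. Take the lexicographically smallest optimal path $y$ and a polytope containing it. Its active constraints, together with $y_n=\theta$, define an affine space on which $y$ is a local minimum of the quadratic. The Hessian is positive definite on that space, because a null direction would put $y$ in the interior of a segment of optimal paths. So $y$ is obtained from a nonsingular linear system formed from the data, with right-hand side affine in $\theta$.

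Hence $v$ is a continuous selection from finitely many rational quadratics of length $L^{O(1)}$. It can switch between them only where two of them cross. The last claim follows from the same argument without the constraint $y_n=\theta$. ∎

In particular, the breakpoints of $v$ are algebraic numbers of degree at most two and of length $L^{O(1)}$.

**EXAMPLE 2.2.** Convexity of the $c_i$ is essential. The minimum of

$$(y_n-S)^2+\sum_i\Delta_i(r_i-\Delta_i),\qquad 0\le\Delta_i\le r_i,$$

is zero if, and only if, some subset of the $r_i$ has sum $S$. With concave move costs the problem is thus NP-hard.

## 3. Counting the Pieces

We first treat a smooth situation. A *smooth chain* consists of continuously differentiable, piecewise quadratic functions $q_0,\dots,q_n,c_1,\dots,c_n$ on the whole line. Each has at most $D\ge1$ breakpoints, and $c_i''>0$ on every piece. A path $(y_0,\dots,y_n)$ is *stationary* if

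$$c_i'(\Delta_i)+q_i'(y_i)=c_{i+1}'(\Delta_{i+1}),\qquad 0<i<n. \tag{3.1}$$

Read backwards, a stationary path is stationary for the reversed chain, whose move costs are $c_i(-\Delta)$.

**DEFINITION 3.1.** A *fan* is a finite sequence of stationary paths $y^1\le y^2\le\cdots$, ordered coordinatewise, that have a common value of $y_0$ or a common value of $\Delta_1$. We call this its *initial condition*.

The *pattern* of a path lists the pieces of the $q_i$ that contain the $y_i$ and the pieces of the $c_i$ that contain the $\Delta_i$. For this purpose pieces are open on the left and closed on the right. A *run* is a maximal string of consecutive members of a fan with equal patterns.

Since each $c_i'$ is a bijection, a stationary path with a given initial condition is determined by $y_1$.

**LEMMA 3.2.** *Let $a\le b$ be members of a fan, with $\Delta_n(a)\le\tau\le\Delta_n(b)$. Then there is a stationary path $z$, with the same initial condition, such that $a\le z\le b$ and $\Delta_n(z)=\tau$.*

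*Proof.* Put

$$S(y)=\sum_{i=1}^n c_i(\Delta_i)+\sum_{i=1}^{n-1}q_i(y_i)-c_n'(\tau)\,y_n .$$

If the initial condition is $\Delta_1=\tau_0$, add the term $c_1'(\tau_0)y_0$. Otherwise treat $y_0$ as a constant. The required equations are exactly $\nabla S(z)=0$. By assumption, $\nabla S(a)\le0\le\nabla S(b)$. By convexity of the $c_i$, each partial derivative $\partial_jS$ is nonincreasing in every variable other than $y_j$.

Let $z$ minimize $S$ on the box $a\le y\le b$. If $z_j>a_j$, then $\partial_jS(z)\le0$ by minimality. If $z_j=a_j$, then $\partial_jS(z)\le\partial_jS(a)\le0$. Comparison with $b$ gives $\partial_jS(z)\ge0$ in the same way. ∎

**THEOREM 3.3.** *A fan in a smooth chain with $n$ stages has at most $(6nD)^{1+\lceil\log_2n\rceil}$ runs.*

*Proof.* Let $N(n)$ be the supremum of the number of runs over chains with at most $n$ stages. Along a fan every $y_i$ is monotone, so the positions cause at most $(n+1)D$ changes of pattern. The first move is also monotone and passes each breakpoint at most once. In particular, $N(1)\le1+3D\le6D$.

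Let $n\ge2$ and $N'=N(\lceil n/2\rceil)$. Fix $i\ge2$ and a breakpoint $\tau$ of $c_i$, and discard the stages after $i$. Suppose that the fan passes $m\ge1$ times from $\Delta_i\le\tau$ to $\Delta_i>\tau$. Lemma 3.2, applied at each passage, gives a new fan

$$z^1\le\dots\le z^m,\qquad \Delta_i(z^j)=\tau .$$

Between $z^j$ and $z^{j+1}$ lies a member $b$ of the original fan with $\Delta_i(b)>\tau$.

We claim that $z^j$ and $z^{j+1}$ have different patterns. The paths with a given pattern form a convex set on which (3.1) is affine. If the two patterns were equal, the whole segment from $z^j$ to $z^{j+1}$ would consist of stationary paths with the given initial condition and with $\Delta_i=\tau$. One of them has $y_1=b_1$, and therefore equals $b$. This contradicts $\Delta_i(b)>\tau$.

Now cut the paths $z^j$ at the position with index $\lceil i/2\rceil$. Their first parts form a fan. Their second parts, read backwards, also form a fan, because they have a common last move. Each of the $m-1$ changes of pattern occurs in one of these two fans. Hence $m-1\le2(N'-1)$.

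The original fan therefore crosses $\tau$, in either direction, at most $2m+1\le4N'-1$ times. Summing over all stages and breakpoints gives

$$N(n)\le1+(n+1)D+nD(4N'-1)\le6nD\,N'.$$

The bound follows by induction. ∎

**THEOREM 3.4.** *If every function in $(R)$ has at most $d$ pieces, then $v$ has at most $N=(12nd)^{1+\lceil\log_2n\rceil}$ pieces.*

*Proof.* For large $K$ we replace $(R)$ by a smooth chain with $D=2d$ and $q_0=0$. At each kink of a function, interpolate its derivative linearly over an interval of length $1/K$. Outside its domain, continue the function by a tangent line plus $K$ times the squared distance to the domain. Finally, add $\Delta^2/K$ to each $c_i$.

The new objective converges to the old one uniformly on the feasible set. Apart from the penalties it is bounded below by $-C(1+\|y\|^2)$, with $C$ independent of $K$. The domains of the $c_i$ are bounded. So for large $K$ and feasible $\theta$, minimizers with $y_0=0$ and $y_n=\theta$ exist, stay bounded, and accumulate only at feasible paths. The new value functions $v^K$ thus converge to $v$ pointwise on its domain.

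Take feasible $\theta_1<\dots<\theta_r$. For two paths $y,y'$, the $i$-th moves of their coordinatewise minimum and maximum lie between $\Delta_i(y)$ and $\Delta_i(y')$ and have the same sum. By convexity, the two new paths together cost no more than the old ones. Consequently, if $y$ is optimal for $\theta_j$ and $y'$ is optimal for $\theta_{j+1}$, their maximum is optimal for $\theta_{j+1}$. We can therefore choose optimal paths of the smooth chain for $\theta_1,\dots,\theta_r$ that form a fan.

Within a run, (3.1) makes the path an affine function of $y_1$. So $v^K$ agrees with one quadratic at the corresponding $\theta_j$. By Theorem 3.3, the $\theta_j$ split into at most $N$ consecutive groups with this property. Along a subsequence of $K$ the splitting is constant, so the same statement holds for $v$.

Choose $2N+1$ points in the interior of each piece of $v$. Every piece then shares three points with some group, and its polynomial is the quadratic of that group. No group can do this for two pieces, since groups are consecutive and adjacent pieces have different polynomials. Hence there are at most $N$ pieces. ∎

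## 4. A Parametric Method

**THEOREM 4.1.** *A global optimal solution of a rational river program can be computed exactly in $L^{O(\log n)}$ bit operations, for $n\ge2$.*

*Proof.* Let $v_i$ be the optimal value function of the first $i$ stages, with $v_0(0)=0$. Then

$$v_i(\theta)=q_i(\theta)+\min_y\,[\,v_{i-1}(y)+c_i(\theta-y)\,]. \tag{4.1}$$

Take a piece $I$ of $v_{i-1}$ and a piece $J$ of $c_i$, counting a one-point domain as a piece. The minimum over $I\cap(\theta-J)$ is attained at an endpoint of $I$, at an endpoint of $\theta-J$, or at the stationary point of a strictly convex quadratic. Each of these five choices is affine in $\theta$ and is feasible on an interval.

Compute the lower envelope of the resulting quadratics, add $q_i$, and merge adjacent equal polynomials. Only algebraic numbers of bounded degree occur, so this takes time polynomial in $L$ and in the length of the description of $v_{i-1}$. By Lemma 2.1 and Theorem 3.4, every $v_i$ has a description of length $L^{O(\log n)}$.

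Finally, take the smallest minimizer $y_n$ of $v_n$ and go backwards, always taking the smallest minimizer in (4.1). This produces the lexicographically smallest optimal solution, which is rational and short by Lemma 2.1. ∎

## 5. Programs with Many Islands

A *block* is a sequence of stages of a simple river program, with the starting position left free. Blocks can be concatenated, and their costs can be multiplied by positive numbers.

**DEFINITION 5.1.** Let $g:[-2,2]\to\mathbb R$ and $0<\delta<1$. A block *$\delta$-simulates* $g$ if, for every start $y$ with $|y|\le2-\delta$,

- every feasible path ends within $\delta$ of $y$, and
- the least cost of a feasible path is within $\delta$ of $g(y)$.

One stage with $\Delta=0$ simulates any quadratic exactly.

**EXAMPLE 5.2.** Pay $y^2/(2\varepsilon)$, move by at most $\varepsilon$ at no cost, and pay $-y^2/(2\varepsilon)$ at the new position. The least cost is $-|y|-\varepsilon/2$. The two large terms cancel and leave a nonlinear function of the derivative of $y^2/2$.

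Part (b) of the next lemma is the general form of this example.

**LEMMA 5.3.** *Let $B\ge2$ and $0<\delta<1$.*

*(a) Let $g_1,\dots,g_r$ be $B$-Lipschitz, with $r\le B$, and let $0<\lambda_j\le B$. Take $\delta B^{-5}$-simulations of the $g_j$ and multiply their costs by the $\lambda_j$. Their concatenation $\delta$-simulates $\sum\lambda_jg_j$.*

*(b) Let $g$ and $g'$ be $B$-Lipschitz. Let $H$ be convex, $B$-Lipschitz and piecewise quadratic, with $h$ pieces, on a compact interval $P$ containing the range of $g'$. Put $\delta'=\delta^2/(4B^4)$. Then $-H(g')$ can be $\delta$-simulated using one $\delta'$-simulation of $g$, one of $-g$, and $O(h)$ further stages.*

*Proof.* (a) Put $\delta'=\delta B^{-5}$. Every block starts within $(r-1)\delta'$ of $y$, and hence in its permitted range. The total displacement is at most $r\delta'\le\delta$. The total error is at most $rB(\delta'+rB\delta')\le\delta$.

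(b) Define

$$\Lambda(w)=\max_{p\in P}\,[\,pw-H(p)\,],\qquad |w|\le B .$$

This function is convex and piecewise quadratic, with at most $2h+1$ pieces. Since $H$ has a subgradient in $[-B,B]$ at every point,

$$\min_{|w|\le B}\,[\,\Lambda(w)-pw\,]=-H(p),\qquad p\in P. \tag{5.1}$$

Put $\varepsilon=\delta/B^3$. We first build a move of size $\varepsilon w$ at cost $\Lambda(w)$. One stage moves by $-\varepsilon B$ at cost $\Lambda(-B)$. For each piece $[w_{j-1},w_j]$ of $\Lambda$, another stage moves by $\varepsilon z$, where $0\le z\le w_j-w_{j-1}$, at cost $\Lambda(w_{j-1}+z)-\Lambda(w_{j-1})$. By convexity, the least cost of a total move $\varepsilon w$ is $\Lambda(w)$.

Place this move between the simulations of $g$ and $-g$, both multiplied by $1/\varepsilon$. The total displacement is at most $2\delta'+\varepsilon B\le\delta$, and the second simulation starts in its permitted range. For fixed $w$, the least cost differs from

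$$\Lambda(w)+\frac{g(y)-g(y+\varepsilon w)}{\varepsilon}$$

by at most $(2+B)\delta'/\varepsilon\le\delta/2$. The quotient differs from $-g'(y)w$ by at most $\varepsilon B^3/2=\delta/2$. Now apply (5.1). ∎

We use three waves of period 4. Define

$$G(t)=1-t^2\quad(|t|\le1),\qquad G(t+2)=-G(t),\qquad s=-G'/2,\qquad Q=s^2 .$$

The function $G$ is continuously differentiable, and $s$ is the triangular wave with $s(t)=t$ on $[-1,1]$. If $\Phi$ is $G$ or $Q$, then $\Phi$ is even and $t^2-\Phi(t)$ is convex. Also

$$s(t+1)-1=-\operatorname{dist}(t,4\mathbb Z).$$

For every positive integer $k$ it follows that

$$\Phi(kt)=k^2Q(t+1)-H\big(s(t+1)\big),\qquad H(p)=k^2p^2-\Phi(kp-k). \tag{5.2}$$

On $[-1,1]$ this $H$ is convex and $4k^2$-Lipschitz, with at most $k+1$ pieces. Identity (5.2) lets us multiply a frequency by $k$ with only three copies of the previous construction.

**THEOREM 5.4.** *Let $k\ge2$ and $F=k_1\cdots k_\ell$, with integers $1\le k_j\le k$. Let $\Phi\in\{G,Q\}$, and let $\varphi$ and $\delta\in(0,1)$ be rational. Then $\Phi(Fy+\varphi)$ is $\delta$-simulated by a block with $O(3^\ell k)$ stages. The block can be constructed in time polynomial in $3^\ell k$ and the lengths of $\varphi$ and $\delta$.*

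*Proof.* We apply Lemma 5.3 throughout with $B=100k^2F$, and use induction on $\ell$.

For $\ell=0$, write $\Phi(y+\varphi)=y^2-H_0(g'(y))$, where $g(y)=y^2/2$ and $H_0(p)=p^2-\Phi(p+\varphi)$. The function $H_0$ is convex and has $O(1)$ pieces on $[-2,2]$. So $O(1)$ stages suffice.

For $\ell\ge1$, put $F'=F/k_\ell$ and $\varphi'=1+\varphi/k_\ell$. By (5.2),

$$\Phi(Fy+\varphi)=k_\ell^2\,Q(F'y+\varphi')-H(g'(y)),\qquad g(y)=-\frac{G(F'y+\varphi')}{2F'} .$$

Since $-G(t)=G(t+2)$, both $g$ and $-g$ are positive multiples of phase shifts of $G(F'y)$. Thus three blocks of frequency $F'$ and $O(k)$ further stages suffice. The number of stages satisfies $n_\ell\le3n_{\ell-1}+O(k)$, which gives $n_\ell=O(3^\ell k)$.

Each level of the recursion replaces $\delta$ by $\delta^2/B^{O(1)}$. Rounding tolerances down to powers of two, we find that they all have length $O(2^\ell\log(B/\delta))$. The length of the phase grows by $O(\log k)$ per level. Each cost is multiplied by $O(\ell)$ weights of at most these lengths. This proves the claim on the construction time. ∎

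**COROLLARY 5.5.** *For simple river programs with $n$ stages, the largest number of pieces of $v$ and the largest number of components of $\{\theta:v(\theta)\le0\}$ are both $n^{\Theta(\log n)}$.*

*Proof.* A piece meets at most two components, so Theorem 3.4 gives both upper bounds.

Take $\ell\ge2$, $k=2^\ell$, $F=k^\ell$ and $\delta=1/(10F)$. Let the first stage choose $y\in[0,1]$ at no cost, and follow it by a $\delta$-simulation of $G(Fy)$. There are $O(6^\ell)$ stages.

For feasible $\theta$ we have $v(\theta)\ge G(F\theta)-\delta-2F\delta$. So $v$ is positive at the crests of $G(F\theta)$. It is negative somewhere within $\delta$ of each of the $F/4$ troughs in $[0,1]$. There are therefore at least $2^{\ell^2}/4$ components, and at least half as many pieces. Other values of $n$ are reached by adding trivial stages. ∎

## 6. The Cost of Global Optimality

A large number of islands does not by itself make the best one hard to find. For that we use a standard consequence of ETH: *the maximum cut of a multigraph with $m$ vertices and polynomially many edges cannot be computed in time $2^{o(m)}$.* It follows from the sparsification lemma [10] and the linear-size reduction through not-all-equal satisfiability [14, Chapter 9].

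**THEOREM 6.1.** *From such a multigraph, with maximum cut $M$, one can construct in time $2^{O(\sqrt m)}$ a simple river program whose optimal value is within $1/4$ of $-2M$. Consequently, under ETH, the optimal value of a simple river program cannot be computed, even to within $1/4$, in time $L^{o(\log L)}$.*

*Proof.* To vertex $j\in\{1,\dots,m\}$ assign the wave

$$b_j(y)=s(8^jy+\tfrac12)+s(8^jy-\tfrac12).$$

It takes values in $[-1,1]$. It equals $1$ when $8^jy\in[\frac12,\frac32]+4\mathbb Z$, and $-1$ when $8^jy\in[\frac52,\frac72]+4\mathbb Z$.

Each such plateau is two periods of $b_{j+1}$ long, so it contains a plateau of $b_{j+1}$ of either sign. Likewise, $[0,1]$ contains plateaus of $b_1$ of both signs. Hence $(b_1,\dots,b_m)$ visits every vertex of the cube $[-1,1]^m$ as $y$ runs through $[0,1]$. Since a convex function on the cube attains its maximum at a vertex, the function

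$$\Psi(y)=-\sum_{\text{edges }ij}|b_i(y)-b_j(y)|$$

has minimum $-2M$ on $[0,1]$.

Now $b_j=g_j'$, where

$$g_j(y)=-\frac{G(8^jy+\frac12)+G(8^jy-\frac12)}{2\cdot8^j}.$$

Both $g_i-g_j$ and $g_j-g_i$ are positive combinations of four waves of the form in Theorem 5.4. Apply Lemma 5.3 with $H(p)=|p|$ and $B=2^{O(m)}$. It gives a $\frac14$-simulation of $\Psi$ from polynomially many simulations of such waves, each with tolerance $2^{-O(m)}$.

Put $\ell=\lceil\sqrt m\rceil$ and $k=8^\ell$. Every frequency $8^j$, $j\le m$, is a product of $\ell$ integers not exceeding $k$. By Theorem 5.4, the whole block is constructed in time $2^{O(\sqrt m)}$. Precede it by a free choice of $y\in[0,1]$.

For this program $\log L=O(\sqrt m)$. A method with running time $L^{o(\log L)}$ would find the integer $M$ in time $2^{o(m)}$. ∎

*Remark.* If river programs were NP-hard under polynomial reductions, Theorem 4.1 would decide 3-SAT in quasi-polynomial time. Under ETH, simple river programs are thus neither NP-hard nor polynomially solvable, and their complexity is $L^{\Theta(\log L)}$.

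## 7. Zermelo's Problem

### 7.1. Formulation

A boat moves in a rectangle according to

$$(\dot x,\dot y)=W(x,y)+\sigma(t),\qquad \|\sigma(t)\|\le1 .$$

The current $W$ is stationary. It is given by rational values at the vertices of a rational triangulation and is interpolated linearly, so it is continuous. The input also contains a starting point, a target point and a rational accuracy. Let $L$ be its total binary length, and let $T$ be the minimal time to reach the target.

**THEOREM 7.1.** *Under ETH, no algorithm computes $T$ to the prescribed accuracy in time $L^{o(\log L)}$. This remains true when the target is known to be reachable and $1<\|W\|<2$ everywhere.*

We prove it by embedding an arbitrary simple river program in a current. The routes that we construct have $\|\sigma\|=1$, so the theorem also holds for a boat of constant unit speed.

### 7.2. The Current

Translate and scale the variables, absorb the linear parts of the $c_i$ into the $q_i$, drop constants, and scale the objective. These operations bring a simple river program, with polynomial growth of its length, to the form

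$$\mu=\min\Big\{\sum_{i=1}^n(\alpha_iy_i^2+\beta_iy_i+\gamma_i\Delta_i^2)\ :\ y_0=0,\ 0\le\Delta_i\le r_i\Big\}, \tag{7.1}$$

where $\sum r_i\le1$, $|\alpha_i|,|\beta_i|\le1$ and $0\le\gamma_i\le1$.

Let $\eta>0$ be a small rational number and $\kappa=\eta^6$. In this section, $O(\cdot)$ may hide factors polynomial in $n$. The rectangle $[0,X]\times[-1,3]$ is made of vertical strips, and the current has the form $W=(V,\,1-u)$. Stage $i$ is represented by two strips. In each, $x_*$ denotes the left edge.

* The *drift strip* has width $\kappa r_i$, and is omitted if $r_i=0$. With $\xi=(x-x_*)/\kappa$, set
$$V=1+\kappa,\qquad u=2\eta^2\gamma_i\,\xi .$$
* The *gate* follows it and has width $\eta$. With $\xi=(x-x_*)/\eta$, set
$$V=\tfrac54,\qquad u=\tfrac9{20}\,\eta\,w_i(\xi,y),\qquad w_i=2\alpha_i\max\{y-\xi,0\}+\beta_iy .$$

Note that

$$\int_0^1w_i(\xi,y)\,d\xi=\alpha_iy^2+\beta_iy,\qquad 0\le y\le1. \tag{7.2}$$

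After the last gate, add a drift strip with $r=3$ and $\gamma=0$. Between consecutive strips insert a transition strip of width $\kappa^2$.

Cut all strips at the heights $0$ and $1$, and divide every resulting rectangle by its rising diagonal. The formulas above are affine on each triangle. On the transition strips we interpolate. This defines a continuous current on $O(n)$ triangles, with $1+\kappa\le V\le\frac54$ and $|u|\le5\eta$. For $\eta\le1/100$ we have $1<\|W\|<2$.

The boat starts at $(0,0)$, and the target is $(X,2)$.

### 7.3. Verification

**LEMMA 7.2.** *For $\eta$ below a suitable inverse polynomial in $n$, the target is reachable and*

$$T=2-\tfrac43\,n\eta+\eta^2\mu+O(\eta^3). \tag{7.3}$$

*Proof.* Since $\dot x\ge\kappa$, every route crosses each strip once. Since $\dot y=1-u+\sigma_2$, the duration of a route to the target equals

$$2+\int(u-\sigma_2)\,dt .$$

We estimate the contribution of each strip to this integral.

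*Transition strips.* The crossing takes time at most $\kappa$. The contribution and the change of height are $O(\kappa)$.

*Drift strips.* Here $\dot\xi=(1+\kappa+\sigma_1)/\kappa\ge1$. So the crossing time $z_i$ lies in $[0,r_i]$, and $\xi$ is at least the time elapsed since entry. Hence $\int u\,dt\ge\eta^2\gamma_iz_i^2$.

Moreover $\sigma_2^2\le2(1+\sigma_1)$ and $\int(1+\sigma_1)\,dt\le\kappa r_i$. The Cauchy–Schwarz inequality gives

$$\int|\sigma_2|\,dt\le r_i\sqrt{2\kappa}=O(\eta^3).$$

The height therefore increases by $z_i+O(\eta^2)$, and the contribution is at least

$$\eta^2\gamma_iz_i^2-O(\eta^3). \tag{7.4}$$

Conversely, given $z\in[0,r_i]$, steer with $\sigma=(-1,0)$ for time $z$ and then with $\sigma=(1,0)$. The second phase lasts $O(\kappa)$. The height increases by $z+O(\eta^2)$, and the contribution is $\eta^2\gamma_iz^2+O(\eta^3)$.

*Gates.* The crossing takes time at most $4\eta$. Put $\hat y_i=z_1+\dots+z_i\in[0,1]$, with $z_j=0$ for an omitted strip. Throughout the $i$-th gate the height is $\hat y_i+O(\eta)$. The contribution is

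$$\int\frac{u-\sigma_2}{\frac54+\sigma_1}\,dx .$$

The minimum $P(u)$ of the integrand over the unit disc is the unique solution of

$$u=\tfrac54P+\sqrt{1+P^2}.$$

Thus $P(u)=-\frac43+\frac{20}9u+O(u^2)$. The function $w_i$ is Lipschitz in $y$, so by (7.2) the contribution is at least

$$-\tfrac43\eta+\eta^2(\alpha_i\hat y_i^2+\beta_i\hat y_i)-O(\eta^3). \tag{7.5}$$

The constant steering $\sigma=(-\frac45,\frac35)$ makes the integrand exactly $-\frac43+\frac{20}9u$. It therefore attains (7.5) up to $O(\eta^3)$.

*Summation.* For every route, $(\hat y_i)$ is feasible in (7.1). Adding (7.4) and (7.5) gives the lower bound in (7.3).

For the upper bound, use the steering described above with the moves of an optimal solution of (7.1). The boat enters the last strip at a height within $O(\eta)$ of $[0,1]$. Its exit height depends continuously on $z\in[0,3]$, so some $z$ brings it exactly to height $2$. This route stays in the rectangle and has the duration (7.3). ∎

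*Proof of Theorem 7.1.* Apply the construction to the program of Theorem 6.1. By (7.3), a value within $\eta^3$ of $T$ determines $\mu$ to within $O(\eta)$. For a suitable $\eta$ of length polynomial in that of the program, this determines the optimal value before scaling to within $1/4$. The navigation problem has length $2^{O(\sqrt m)}$. Solving it in time $L^{o(\log L)}$ would give the maximum cut in time $2^{o(m)}$. ∎

*Remarks.* (i) The proof uses a current faster than the boat. In a drift strip the boat can almost hold its abscissa, but only for a limited time, and this produces the bounds on the moves. The proof also uses very thin triangles and a very fine accuracy. It gives no lower bound for currents slower than the boat, or for a fixed accuracy.

(ii) The matching upper bound has been proved for river programs only. Whether Zermelo's problem with general piecewise affine planar currents can be solved in quasi-polynomial time is left open.

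## References

1. A.A. Agrachev and A.V. Sarychev (2005), Navier–Stokes equations: controllability by means of low modes forcing, *Journal of Mathematical Fluid Mechanics* **7**, 108–152.
2. M. Akian, S. Gaubert, and S. Liu (2023), A multilevel fast-marching method for the minimum time problem, arXiv:2303.10705.
3. S. Aubry and P.Y. Le Daeron (1983), The discrete Frenkel–Kontorova model and its extensions I, *Physica D* **8**, 381–422.
4. R. Borndörfer, F. Danecker, and M. Weiser (2023), Newton's method for global free flight trajectory optimization, arXiv:2302.04748.
5. R. Borndörfer, A. Jocas, and M. Weiser (2026), An eikonal approach for globally optimal free flight trajectories, arXiv:2603.11830.
6. P.J. Carstensen (1983), *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan.
7. A. Duca and V. Nersesyan (2021), Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation, arXiv:2101.12103.
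8. D. Gusfield (1980), *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley.
9. D.S. Hochbaum (2001), An efficient algorithm for image segmentation, Markov random fields and related problems, *Journal of the ACM* **48**, 686–701.
10. R. Impagliazzo, R. Paturi, and F. Zane (2001), Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* **63**, 512–530.
11. V. Kolmogorov, T. Pock, and M. Rolínek (2016), Total variation on a tree, *SIAM Journal on Imaging Sciences* **9**, 605–636.
12. M. Kuric, J. Ahmetspahic, and T. Pock (2024), Total generalized variation on a tree, *SIAM Journal on Imaging Sciences* **17**.
13. J.S.B. Mitchell and C.H. Papadimitriou (1991), The weighted region problem: finding shortest paths through a weighted planar subdivision, *Journal of the ACM* **38**, 18–73.
14. C.H. Papadimitriou (1994), *Computational Complexity*, Addison-Wesley, Reading.
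15. P.M. Pardalos and S.A. Vavasis (1991), Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization* **1**, 15–22.
16. D.A. Plaisted (1984), New NP-hard and NP-complete polynomial and integer divisibility problems, *Theoretical Computer Science* **31**, 125–138.
17. J.H. Reif and Z. Sun (2004), Movement planning in the presence of flows, *Algorithmica* **39**, 127–153.
18. D.M. Topkis (1978), Minimizing a submodular function on a lattice, *Operations Research* **26**, 305–321.
19. S.A. Vavasis (1990), Quadratic programming is in NP, *Information Processing Letters* **36**, 73–77.
20. E. Zermelo (1931), Über das Navigationsproblem bei ruhender oder veränderlicher Windverteilung, *Zeitschrift für Angewandte Mathematik und Mechanik* **11**, 114–124.
21. S. Zlobec (1995), Partly convex programming and Zermelo's navigation problems, *Journal of Global Optimization* **7**, 229–259.
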